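# Logical Analysis of Data: When Justification Forces a Decision Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Logical Analysis of Data, an answer is justified by a conjunctive rule which is supported by past observations and contradicted by none. We ask which concepts can be learned from polynomially many random examples when the rule behind each answer must be supported by $k$ observations. The learner is otherwise unrestricted. We show that a packing number of the concept decides the question, and that a threshold occurs at $k=(\log n)^{1+o(1)}$, where $n$ is the number of attributes. If $k$ grows faster than $\log n\log\log n$, then every concept which can be learned with justification, by any method, has a decision tree of quasi-polynomial size. If $k$ grows more slowly than $\log n/\log\log n$, this is false. The main step is a theorem on Boolean functions: if every set of $M\ge n$ points has more than $C\log M\log\log M$ points in a subcube on which the function is constant, then the function has a decision tree of size quasi-polynomial in $M$. Ehrenfeucht and Haussler obtained such a tree from a small cover by constant subcubes. Our theorem needs only the absence of a large packing.

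## 1 Introduction

A person affected by an automated decision may ask which past cases speak for it. The Logical Analysis of Data (LAD) of Crama, Hammer and Ibaraki [11] replies with a *pattern*: a combination of attributes which the person shares with some earlier cases of the same class, and with no case of the other class.

Boros, Crama, Hammer, Ibaraki, Kogan and Makino [4] made this an axiom for both positive and negative answers, and called the classifiers satisfying it *bi-theories*. They proved that reasonable decision trees and nearest neighbor rules are bi-theories, and they reported that rules of large support predict well. They also asked how far bi-theories extend beyond decision trees.

We study this question from the side of the concept to be learned. When can answers be both correct and justified? Can justified rules learn anything which decision trees cannot? It turns out that this depends on how much evidence a rule must have.

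The rest of this section explains the problem informally. Definitions are given in Section 2, and the results are stated and discussed in Section 3. Section 4 lists open problems. All proofs are in Appendix A.

### 1.1 An example

The introductory data set of [4] has four symptoms, positive cases $1101, 0111, 1110$, and negative cases $0011, 1001, 1010, 0110$. Suppose that the disease really is present exactly when three or more symptoms are. Then the new patient $1011$ is ill, but no pattern says so:

| Positive case | Attributes shared with $1011$ | Negative case having them |
|---|---|---|
| $1101$ | $x_1x_4$ | $1001$ |
| $0111$ | $x_3x_4$ | $0011$ |
| $1110$ | $x_1x_3$ | $1010$ |

Even a doctor who knows the truth cannot justify it. Moreover, no correct rule covers two different patients with exactly three symptoms. For the concept "at least half of $n$ symptoms", there are exponentially many such unrelated patients. We shall see that a large set of unrelated cases is the only obstacle to learning with justification.

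### 1.2 Corroborated rules

A single precedent is weak evidence, and it is common to impose a minimum support on rules. We therefore consider the following requirement.

> **(J$_k$)** An answer for a previously unseen case must come with a conjunctive rule which covers this case, covers at least $k$ observations of the announced class, and covers no observation of the other class.

The rules may be long and arbitrarily numerous, and they may be found after the answer has been chosen. The answer itself may come from any model. Every bi-theory satisfies (J$_1$).

Although (J$_k$) says nothing about trees, we prove that for $k$ slightly above $\log n$ it confines learning to concepts with small decision trees.

Earlier guarantees for LAD bound the generalization error of a restricted family of formulas; see e.g. [15]. Bressan et al. [5] take approximation by shallow trees as the definition of interpretability. Blum et al. [2] study subsets of the data which prove an answer correct under a known hypothesis class. Here no family of formulas or hypotheses is assumed, and the tree is a conclusion.

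## 2 Notations and definitions

### 2.1 Terms, patterns and decision trees

Let $\mathbb B=\{0,1\}$ and $n\ge2$. We write $\log$ for the binary logarithm. A *term* is a set of literals on distinct variables, and we identify it with the subcube of $\mathbb B^n$ on which these literals hold. The remaining variables are *free* in this subcube.

The *hull* of a nonempty set $X$ is the smallest subcube containing it, and $[x,y]$ is the hull of $\{x,y\}$. A point lies in the hull of $X$ if and only if it agrees, in each coordinate, with some point of $X$.

A subcube is *homogeneous* for $f:\mathbb B^n\to\mathbb B$ if $f$ is constant on it. We denote by $\mathrm{dnf}(f)$ the least number of terms in a DNF of $f$, and by $\mathrm{dt}(f)$ the least number of leaves in a decision tree for $f$.

A data set is a pair $(T,F)$ of disjoint subsets of $\mathbb B^n$. An *extension* is a function equal to $1$ on $T$ and to $0$ on $F$. A *pattern* is a term which meets $T$ and misses $F$, and a *co-pattern* is a term which meets $F$ and misses $T$. An extension $h$ is a *bi-theory* if $h$ is a disjunction of patterns and $\overline h$ is a disjunction of co-patterns.

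A decision tree computing an extension is *reasonable* if every leaf receives an observation and every inner node receives observations of both classes. Such trees compute bi-theories [4, Theorem 3.13].

### 2.2 Learning with justification

Fix an integer $k\ge1$. The answer $1$ at $x$ is *$k$-justified* by $(T,F)$ if $x\in T$, or if some pattern covers $x$ and at least $k$ points of $T$. The answer $0$ is treated symmetrically. For $k=1$, the points where the answer $1$ (resp. $0$) is not justified form the set $F^+$ (resp. $T^+$) of [4].

We use Valiant's model [18]. The data consist of $m$ independent draws from a distribution $\mu$, labelled by a target $f$. The test point $x$ is a further draw. A learner may be randomized, may abstain, and may use unlimited time. Its *$k$-risk* is the probability that it fails to give a correct and $k$-justified answer at $x$.

Let $k=k(n)$. A class $\mathcal F=(\mathcal F_n)$ of functions is *$k$-justifiably learnable* if some learner attains $k$-risk at most $\varepsilon$, for all $f\in\mathcal F_n$ and all $\mu$, from a number of examples polynomial in $n$ and $1/\varepsilon$.

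For $0<\varepsilon<1$, let $m_k(f,\varepsilon)$ be the least $m\ge1$ such that, for every $\mu$, the true answer $f(x)$ is $k$-justified with probability at least $1-\varepsilon$. No learner can guarantee $k$-risk $\varepsilon$ with fewer examples, even if it knows $f$ and $\mu$.

### 2.3 Packings

A set $X\subseteq\mathbb B^n$ is a *$k$-packing* of $f$ if every homogeneous subcube contains at most $k$ of its points. Let $w_k(f)$ be the largest size of a $k$-packing. Clearly,

$$w_1(f)\le w_k(f)\le k\big(\mathrm{dnf}(f)+\mathrm{dnf}(\overline f)\big)\le k\,\mathrm{dt}(f).\tag{1}$$

Packings of false points were introduced as lower bounds on CNF size, by Čepek, Kučera and Savický [7] for $k=1$ and by Hellerstein and Kletenik [14] in general. In the notation of [14], $w_k=\mathit{ess}_{k+1}+\mathit{ess}^d_{k+1}$.

## 3 Main results

### 3.1 The threshold

**Theorem 3.1.** *Let $k=k(n)\ge1$ be bounded by a polynomial, and let $\mathcal F$ be a class of Boolean functions.*

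(a) *Suppose that $k/(\log n\log\log n)\to\infty$. If $\mathcal F$ is $k$-justifiably learnable, then*

$$\mathrm{dt}(f)\le 2^{O(\log^6 n)}\qquad\text{for all } f\in\mathcal F_n .$$

*Moreover, $k$-risk $\varepsilon$ is then attained in time $2^{O(\log^7n)}\mathrm{poly}(1/\varepsilon)$ by a learner which outputs a reasonable decision tree.*

(b) *Conversely, if the members of $\mathcal F$ have decision trees of polynomial size, then $\mathcal F$ is $k$-justifiably learnable by a learner which outputs a bi-theory.*

(c) *If $k=o(\log n/\log\log n)$, then there is a $k$-justifiably learnable sequence of functions $g_n$ such that $\log\mathrm{dt}(g_n)$ grows faster than every power of $\log n$. For constant $k$, one can have $\log\mathrm{dt}(g_n)=\Omega(n^{1/(k+2)})$.*

Part (a) is a converse to the theorem of [4] that decision trees are justifiable. Suppose that a class can be learned by any method whose answers are backed by rules of support $\log^2n$, say. Then a single tree learns it too, at quasi-polynomial cost in both data and time.

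The quasi-polynomial loss in size cannot be made polynomial. Jukna, Razborov, Savický and Wegener [16] gave functions with $\mathrm{dnf}(f)+\mathrm{dnf}(\overline f)\le N$ and $\mathrm{dt}(f)\ge2^{\Omega(\log^2N)}$. Padded to $N$ variables, they are $k$-justifiably learnable by (1) and Corollary 3.3 below.

### 3.2 Packings and sample size

The first step holds for every $k$. It turns the statistical question into a combinatorial one.

**Theorem 3.2.** *Let $f:\mathbb B^n\to\mathbb B$ and $W=w_k(f)$.*

(a) *We have $m_k(f,\varepsilon)\le\lceil W/\varepsilon\rceil$.*

(b) *Suppose that $f$ is not constant, and that $m_k(f,\varepsilon)\le(A/\varepsilon)^c$ for all $0<\varepsilon<1$, where $A\ge n$ and $c\ge1$. Then $W<(5A)^{9c^2}$.*

(c) *The learner which returns an extension $h$ minimizing $w_k(h)$ attains $k$-risk at most $\varepsilon$ from $O\big(\frac W\varepsilon(nW^2+\log\frac1\varepsilon)\big)$ examples.*

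**Corollary 3.3.** *For polynomially bounded $k$, a class is $k$-justifiably learnable if and only if $w_k$ is polynomially bounded on it.*

The learner in (c) is told nothing about the class. So if polynomially many examples suffice to justify a known concept, then polynomially many also suffice to discover it.

**Example 3.4.** The minimal true points of a monotone function form a $1$-packing, and so do its maximal false points. Hence neither the majority function nor $x_1x_2\vee x_3x_4\vee\dots\vee x_{n-1}x_n$ is justifiably learnable, even with $k=1$. Both belong to classes which are easy to learn when no justification is required. □

### 3.3 Packings and decision trees

Our central result is an approximate converse of (1).

**Theorem 3.5.** *Let $M\ge n$ be an integer, let $r=\lceil9\log M\rceil$, and let $k\ge2r\ln r$. If $w_k(f)<M$, then*

$$\ln\mathrm{dt}(f)\le r^4\ln^2(2n+1)=O(\log^4M\,\log^2n).$$

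The closest earlier result is that of Ehrenfeucht and Haussler [12], who proved that $\log\mathrm{dt}(f)=O(\log^2N\log n)$ for $N=\mathrm{dnf}(f)+\mathrm{dnf}(\overline f)$. Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [9] obtained a quasi-polynomial tree from a small randomized tree. Theorem 3.5 starts from no representation of $f$ at all. Rounding a fractional packing, with a union bound over the $3^n$ subcubes, would reduce it to [12] only for $k$ nearly linear in $n$.

As in [12], we branch on a literal of a short homogeneous term. Progress is measured there by the number of surviving terms in a given cover. We have no cover, so we count certain *shattered* families of short terms instead.

Counting shattered sets goes back to Pajor's proof of the Sauer–Shelah lemma [17]. Alon, Hanneke, Holzman and Moran [1] used such a count as a potential function, and a list version of the lemma appears in [8]. What we add is a notion of shattering whose count falls under branching and is bounded in terms of $w_k$.

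### 3.4 Small support and one-sided justification

The requirement on $k$ in Theorem 3.5 is nearly necessary.

**Theorem 3.6.** *Let $k\ge1$, $q\ge4$ and $n\ge q(q-1)^{k+1}$. There is a function $g:\mathbb B^n\to\mathbb B$ with*

$$w_k(g)\le3n^4\qquad\text{and}\qquad \mathrm{dt}(g)\ge\mathrm{dnf}(\overline g)\ge2^{q/(k+1)-1}.$$

The function $g$ is a higher-order variant of the Sink function of Chattopadhyay, Mande and Sherif [10]. The examples of [14] also have an exponential ratio between formula size and packing number, but their packing numbers are themselves exponential. Here the packing numbers of both classes are polynomial.

It is also essential that both answers be justified, as required in [4]. Positive answers alone may have very well supported justifications although no small formula exists.

**Theorem 3.7.** *Let $n=D^4$, where $D$ is a sufficiently large integer. There is a function $f:\mathbb B^n\to\mathbb B$ with $\mathrm{dnf}(f)\ge2^D/(2n)$ such that, whenever $k+1\le n^{1/8}/2$, every $k$-packing contains at most $2kn^2$ true points.*

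By Lemma A.1, for this $f$ and every $\mu$, the probability that the true answer is positive and not $k$-justified is at most $2kn^2/(m+1)$.

## 4 Future research

We have characterized learnability with justification by a packing number. We have also located, within a factor of order $(\log\log n)^2$, the support at which it reduces to learning decision trees.

Several questions remain. Can this factor be removed? What is the right exponent in Theorem 3.1(a), between $2$ and $6$? Our necessary conditions use inverse-polynomial accuracy, exact labels and rules without exceptions; what survives when these are relaxed? Finally, the learner of Theorem 3.2(c) justifies all but an $\varepsilon$ fraction of its answers, but its output need not be a bi-theory. Can the functions of Theorem 3.6 be learned from polynomially many examples by bi-theories?

## A Proofs of main results

### A.1 Packings and sample size

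Let $\mathcal C$ be a family of subcubes. A set $S$ *supports* $x$ if $x\in S$, or if some member of $\mathcal C$ contains $x$ and $k$ points of $S$. The *capacity* of $\mathcal C$ on $Y\subseteq\mathbb B^n$ is the largest size of a subset of $Y$ which meets every member of $\mathcal C$ in at most $k$ points. When $Y$ is not mentioned, it is $\mathbb B^n$.

The first two lemmas adapt the leave-one-out argument [13] and Occam's razor [3].

**Lemma A.1.** *Let $\mathcal C$ have capacity at most $W$ on $Y$. The probability that the test point lies in $Y$ and is not supported by $m$ random examples is at most $W/(m+1)$.*

*Proof.* Draw $m+1$ points. Call an index bad if its point lies in $Y$ and is not supported by the other $m$. The points with bad indices are distinct, and no member of $\mathcal C$ contains $k+1$ of them. So at most $W$ indices are bad, and the claim follows by symmetry. □

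**Lemma A.2.** *Let $\mathcal H$ be a finite set of pairs $(h,\mathcal C)$, where $\mathcal C$ consists of subcubes homogeneous for $h$ and has capacity at most $W$. Suppose that, on data labelled by $f$, a learner always returns a pair in $\mathcal H$ such that $h$ is an extension. Then $h$ has $k$-risk at most $\varepsilon$ after $O\big(\frac W\varepsilon\log\frac{2|\mathcal H|}\varepsilon\big)$ examples.*

*Proof.* Put $\delta=\varepsilon/4$, $s=\lceil2W/\delta\rceil$ and $L=\lceil\log(|\mathcal H|/\delta)\rceil$. Take $m\ge sL$ examples, and fix a pair in $\mathcal H$.

By Lemma A.1 and Markov's inequality, a block of $s$ examples leaves more than $\delta$ of the mass unsupported with probability at most $1/2$. Adding examples never destroys support, so the whole sample does so with probability at most $2^{-L}$. If $h$ differs from $f$ on mass greater than $\delta$, then it is an extension with probability at most $e^{-\delta m}\le2^{-L}$.

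By the union bound, with probability at least $1-2\delta$ the returned pair has error at most $\delta$ and unsupported mass at most $\delta$. At a supported point $x$ the answer $h(x)$ is $k$-justified, because all observations in an $h$-homogeneous subcube through $x$ have label $h(x)$. The $k$-risk is therefore at most $4\delta$. □

The next lemma gives lower bounds.

**Lemma A.3.** *Let $f$ be non-constant, let $b\ge1$ be an integer, and let $X$ be a set on which $f$ takes a single value. Suppose that every $x\in X$ has a set $Z(x)$ of at most $b$ points of the opposite value, such that each subcube containing $x$ and $k$ other points of $X$ meets $Z(x)$. Then*

$$m_k\big(f,1/(65b^2)\big)>|X|.$$

*Proof.* We may assume that $X$ consists of true points and that no $Z(x)$ is empty. Let $1\le m\le|X|$, and put $p=\max\{1,\lfloor m/(4b^2)\rfloor\}$. Then $m/(8b^2)\le p\le m$.

Choose $X'\subseteq X$ with $|X'|=p$. Let $\mu$ give mass $1/(2m)$ to each point of $X'$, and spread the remaining mass evenly over $\bigcup_{x\in X'}Z(x)$. Each point of this union has mass at least $1/(2pb)$. The data always satisfy $T\subseteq X'$.

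Fix $x\in X'$. With probability at least $1/2$ we have $x\notin T$. If $p=1$, this means that $T=\emptyset$, and the answer $1$ at $x$ is not justified. If $p\ge2$, then $m\ge4pb^2$, and so

$$\Pr[Z(x)\not\subseteq F]\le b\,e^{-m/(2pb)}\le b\,e^{-2b}\le1/4.$$

When $x\notin T$ and $Z(x)\subseteq F$, every term covering $x$ and $k$ points of $T$ meets $F$.

In both cases, the answer $1$ at $x$ is unjustified with probability at least $1/4$. Summing over $X'$ gives a failure probability of at least $p/(8m)\ge1/(64b^2)$. Thus no $m\le|X|$ suffices. □

For $a\in\mathbb B^n$, let $N_f(a)$ be the set of points $z$ such that $f(z)\ne f(a)$ while $f$ equals $f(a)$ on the rest of $[a,z]$. These points correspond to the minimal sensitive blocks at $a$, whose number is also an intermediate quantity in [9]. We need two facts.

**(N1)** Every non-homogeneous subcube through $a$ meets $N_f(a)$. Indeed, it suffices to take in this subcube a nearest point of the opposite value.

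**(N2)** If $x,y\in N_f(a)$ are distinct, then $[x,y]$ contains a neighbor of $x$ which lies in $[a,x]$. Indeed, $x\notin[a,y]$, so $a_i=y_i\ne x_i$ for some $i$, and we flip coordinate $i$ of $x$. This neighbor has value $f(a)$. In particular, $N_f(a)$ is a $1$-packing.

**Proof of Theorem 3.2.**

(a) Apply Lemma A.1 to the family of all subcubes homogeneous for $f$.

(b) First apply Lemma A.3 with $X=N_f(a)$ and $b=n$, taking for $Z(x)$ the neighbors of $x$ in $[a,x]$. The hypothesis holds by (N2). Hence, for every $a$,

$$|N_f(a)|<(65An^2)^c\le(5A)^{3c}.$$

Next let $X$ consist of the true points, or of the false points, of a largest $k$-packing. Take $Z(x)=N_f(x)$ and $b=\max_a|N_f(a)|$. A subcube containing $k+1$ points of $X$ is not homogeneous, so the hypothesis holds by (N1). Adding the two bounds gives

$$W<2(65Ab^2)^c\le(130A)^c(5A)^{6c^2}\le(5A)^{9c^2}.$$

(c) Since $f$ is an extension, the learner returns some $h$ with $w_k(h)\le W$. We count such functions by means of a representation from Bshouty's monotone theory [6].

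Let $P$ be an inclusion-maximal $1$-packing consisting of true points of $h$. By maximality, $h(x)=1$ if and only if $[a,x]$ is homogeneous for some $a\in P$. By (N1), this holds if and only if $[a,x]\cap N_h(a)=\emptyset$ for some $a\in P$.

By (1) and (N2), the set $P$ and all the sets $N_h(a)$ have at most $W$ elements. So $h$ is determined by a table with $W(W+1)$ entries, each a point or a blank. There are at most $2^{(n+1)W(W+1)}$ such tables. Now apply Lemma A.2, pairing each $h$ with the family of all its homogeneous subcubes. □

**Proof of Corollary 3.3.** Sufficiency is Theorem 3.2(c). For necessity, a polynomial learner gives $m_k(f,\varepsilon)\le(n/\varepsilon)^c$ for some constant $c\ge1$, and Theorem 3.2(b) applies with $A=n$. Constant functions have $w_k\le k$. □

### A.2 Packings and decision trees

Throughout this section, $f$, $M$, $r$ and $k$ are as in Theorem 3.5. If $2^n<M$, then $\mathrm{dt}(f)<M$ and there is nothing to prove. So assume that $2^n\ge M$. Then $k<M$, since otherwise any $M$ points would form a $k$-packing.

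We use the hypothesis in the following form.

> $(*)$ Every sequence of $M^2$ points has $k+1$ entries whose hull is homogeneous.

To see this, note that either some point occurs $k+1$ times, or the sequence contains at least $M^2/k>M$ distinct points.

**Lemma A.4.** *For every subcube $C$ there is a term $t$ with at most $r$ literals, all on free variables of $C$, such that $C\cap t$ is homogeneous.*

*Proof.* Draw $M^2$ independent uniform points of $C$. Any $k+1$ given entries agree on $r$ given free variables with probability $2^{-kr}$. Since $k\ge2\log n$, the probability that this happens for some entries and some variables is at most

$$M^{2(k+1)}n^r2^{-kr}\le M^{4k}2^{-kr/2}\le M^{-k/2}<1.$$

Fix a sequence for which it does not happen. The hull provided by $(*)$ lies in $C$ and fixes fewer than $r$ of its free variables. □

For a point $x$ and a term $t$, let $x^t$ be obtained from $x$ by resetting the variables of $t$ so that $t$ holds. Let $C$ be a subcube and $b\in\mathbb B$. Let $\Sigma$ be a set of nonempty terms, each with at most $r$ literals, all on free variables of $C$. A *selection* $\sigma$ chooses one literal $\sigma(t)\in t$ from every $t\in\Sigma$.

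We call $\Sigma$ *$b$-shattered in $C$* if every selection $\sigma$ has a *witness*, that is, a point $x\in C$ such that

- $f(x)=b$;
- $x$ satisfies $\sigma(t)$ for every $t\in\Sigma$;
- $f(x^t)=1-b$ for every $t\in\Sigma$.

Let $\Phi_b(C)$ be the number of sets which are $b$-shattered in $C$. If $C'\subseteq C$, then every set $b$-shattered in $C'$ is $b$-shattered in $C$, so $\Phi_b(C')\le\Phi_b(C)$. Considering $\Sigma=\emptyset$, we also see that $\Phi_b(C)\ge1$ if and only if $f$ takes the value $b$ on $C$.

**Lemma A.5.** *A $b$-shattered set has at most $4r\ln M\le r^2/3$ members.*

*Proof.* Suppose that $\Sigma$ is $b$-shattered and $d=|\Sigma|>4r\ln M$. Choose selections $\sigma_1,\dots,\sigma_{M^2}$ independently and uniformly. Say that a set $I$ of $k+1$ indices *exhausts* $t$ if $\{\sigma_i(t):i\in I\}=t$.

For fixed $I$ and $t$, the probability that $I$ does not exhaust $t$ is at most

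$$r(1-1/r)^{k+1}\le r\,e^{-(k+1)/r}\le e^{-(k+1)/(2r)},$$

because $k\ge2r\ln r$. These events are independent for different $t$. So $I$ exhausts no term with probability at most $e^{-(k+1)d/(2r)}<M^{-2(k+1)}$. Hence the selections can be fixed so that every $I$ exhausts some term.

Let $x_i$ be a witness of $\sigma_i$. Consider any $I$, a term $t$ which it exhausts, and an index $i\in I$. Every literal of $t$ holds at one of the points $x_j$, $j\in I$. Their hull therefore contains $x_i^t$ as well as $x_i$, and so it is not homogeneous. This contradicts $(*)$.

The last inequality of the lemma follows from $\ln M\le(r/9)\ln2$. □

There are at most $(2n+1)^r$ terms with at most $r$ literals, including the empty one. Lemma A.5 thus gives

$$\Phi_b(\mathbb B^n)\le(2n+1)^{r^3/3}.\tag{2}$$

**Lemma A.6.** *Let $t$ be a term with $j$ literals, $1\le j\le r$, all on free variables of $C$. If $f$ equals $1-b$ on $C\cap t$, then*

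$$\sum_{\ell\in t}\Phi_b(C\cap\ell)\le(j-1)\,\Phi_b(C).$$

*Proof.* If $j=1$, both sides vanish. Let $j\ge2$. Denote by $\mathcal S_\ell$ the family of sets $b$-shattered in $C\cap\ell$, and put $\mathcal U=\bigcup_{\ell\in t}\mathcal S_\ell$ and $\mathcal I=\bigcap_{\ell\in t}\mathcal S_\ell$.

Take $\Sigma\in\mathcal I$. Its terms contain no variable of $t$, so $t\notin\Sigma$. We claim that $\Sigma\cup\{t\}$ is $b$-shattered in $C$. Given a selection $\sigma$, put $\ell=\sigma(t)$, and take a witness $x\in C\cap\ell$ for the restriction of $\sigma$ to $\Sigma$. Then $x$ satisfies $\sigma(t)$. Also $x^t\in C\cap t$, so $f(x^t)=1-b$. Thus $x$ is a witness of $\sigma$, which proves the claim.

The set $\Sigma\cup\{t\}$ does not belong to $\mathcal U$, because each $C\cap\ell$ fixes a variable of $t$. All members of $\mathcal U$ are $b$-shattered in $C$. Consequently $\Phi_b(C)\ge|\mathcal U|+|\mathcal I|$, and

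$$\sum_{\ell\in t}|\mathcal S_\ell|\le(j-1)|\mathcal U|+|\mathcal I|\le(j-1)\,\Phi_b(C).\qquad\square$$

**Proof of Theorem 3.5.** Put $\Psi(C)=\Phi_0(C)\Phi_1(C)$. Then $\Psi(C)\ge1$ exactly when $C$ is not homogeneous. We build a tree from the root $\mathbb B^n$, making every homogeneous subcube a leaf.

At a non-homogeneous subcube $C$, Lemma A.4 provides a term $t$, necessarily nonempty. Let $1-b$ be the value of $f$ on $C\cap t$. By Lemma A.6, some $\ell\in t$ satisfies $\Phi_b(C\cap\ell)\le(1-1/r)\Phi_b(C)$. By monotonicity,

$$\Psi(C\cap\ell)\le(1-1/r)\Psi(C),\qquad\Psi(C\cap\overline\ell)\le\Psi(C).$$

Branch on the variable of $\ell$, and mark the arc leading to $C\cap\ell$.

Suppose that a path from the root contains $R\ge1$ marked arcs. The last of them leaves a node with $\Psi\ge1$, so $1\le e^{-(R-1)/r}\Psi(\mathbb B^n)$. By (2),

$$R\le1+\tfrac23r^4\ln(2n+1)\le r^4\ln(2n+1).$$

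The tree has depth at most $n$, and a leaf is determined by the set of depths at which its path uses marked arcs. Hence there are at most $(n+1)^{r^4\ln(2n+1)}$ leaves. □

### A.3 Small support and one-sided justification

**Proof of Theorem 3.6.** Put $K=k+1$ and $[q]=\{1,\dots,q\}$. For each $v\in[q]$ and each word $u\in([q]\setminus\{v\})^K$, introduce a variable $z(v;u)$. This uses $N=q(q-1)^K$ variables, and $g$ will not depend on the others.

Let $t_v$ be the term which requires

$$z(v;u)=1\ \text{ for all }u,\qquad z(v';u)=0\ \text{ whenever }v\text{ occurs in }u.$$

Define $g=t_1\vee\dots\vee t_q$.

*The lower bound.* A subcube on which $g$ vanishes must contradict a literal of every $t_v$. Fixing one variable contradicts at most $K$ terms, so such a subcube fixes at least $q/K$ variables. The fraction of true points is at most $q2^{-(q-1)^2}\le1/2$. Hence $\mathrm{dnf}(\overline g)\ge2^{q/K-1}$.

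*The upper bound.* A $k$-packing contains at most $kq\le N$ true points. Let $X$ be its set of false points. The hull of any $K$ distinct points of $X$ is not homogeneous, so it meets some $t_v$. We show that

$$|X|<2KN(2q)^K.\tag{3}$$

This suffices, since $K\le N$ and $(2q)^K\le(q-1)^{2K}\le N^2$.

Suppose that (3) fails. Call a tuple in $X^{K-j}$ *full for* $(v;u_1\dots u_j)$ if, for every word $u\in([q]\setminus\{v\})^K$ beginning with $u_1\dots u_j$, some entry of the tuple has $z(v;u)=1$. We construct $v,u_1,\dots,u_K$ with the following property for $j=0,\dots,K$:

> At least a fraction $\delta_j=(2q)^{-(j+1)}$ of the tuples in $X^{K-j}$ are full for $(v;u_1\dots u_j)$.

For $j=K$ this is a contradiction, because the empty tuple is not full.

Consider $j=0$. Since $|X|\ge K^2$, at least half of the tuples in $X^K$ have distinct entries. The hull of such a tuple meets some $t_v$, and the tuple is then full for $v$ and the empty word. Take the most frequent $v$.

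Now assume the property for some $j<K$. For $P\in X^{K-j-1}$, let $E(P)$ be the set of $y\in X$ such that $(P,y)$ is full for $(v;u_1\dots u_j)$. By averaging, at least a fraction $\delta_j/2$ of the tuples $P$ satisfy

$$|E(P)|\ge\delta_j|X|/2\ge KN.$$

Fix such a $P$. Every point of $E(P)$ violates one of the at most $N$ literals of $t_v$, so some $K$ distinct points of $E(P)$ violate the same literal. Their hull misses $t_v$, and hence meets $t_{v'}$ for some $v'\ne v$.

Let $u$ be any word beginning with $u_1\dots u_jv'$. The term $t_{v'}$ requires $z(v;u)=0$, so one of these $K$ points, say $y$, has $z(v;u)=0$. But $(P,y)$ is full, so some entry of $P$ has $z(v;u)=1$. Thus $P$ is full for $(v;u_1\dots u_jv')$.

Taking for $u_{j+1}$ the most frequent $v'$ retains a fraction at least $\delta_j/(2q)=\delta_{j+1}$. This completes the induction. □

**Proof of Theorem 3.7.** Put $Q=D^2$, and arrange the variables in a $Q\times Q$ array. Identify a word $y\in[Q]^Q$ with the point whose row $i$ has a single $1$, in column $y_i$. The words lying in a subcube form a box $S_1\times\dots\times S_Q$, and there are at most $2^n$ boxes.

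Choose $2^D$ independent uniform words, called codewords. The probability that two of them agree in $D$ or more positions is at most $4^D/D!$. The probability that some box of density at least $n2^{-D}$ contains no codeword is at most $2^ne^{-n}$. For large $D$ we can fix a choice avoiding both events. Let $f$ vanish exactly on the codewords.

At least half of all words are true points, and the words in a subcube of true points have density less than $n2^{-D}$. Hence $\mathrm{dnf}(f)\ge2^D/(2n)$.

A point which is not a word has an empty row or two ones in a row. Such points are covered by at most $n^2$ homogeneous subcubes, so a $k$-packing contains at most $kn^2$ of them.

Put $K=k+1$, so that $2K^2D\le Q/2$. Let $y$ be a word which is not a codeword. Call a codeword *near* $y$ if the two agree in at least $Q/K$ positions. Fewer than $2K$ codewords are near $y$, since otherwise inclusion–exclusion would give $Q\ge2Q-2K^2D$.

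It follows that fewer than $Q$ positions carry an agreement between two of these codewords. So there is a position at which at most one of them agrees with $y$. Choose a second position at which this codeword, if it exists, differs from $y$. Label $y$ by its two variables of value $1$ in these positions. No codeword near $y$ has both variables equal to $1$.

Suppose that $K$ non-codewords have the same label, and that their hull contains a codeword. In every position this codeword agrees with one of the $K$ words, so it is near one of them. It also has both label variables equal to $1$, which is impossible. The hull is therefore homogeneous.

There are at most $n^2$ labels, so a $k$-packing contains at most $kn^2$ non-codewords. Together with the points which are not words, this gives at most $2kn^2$ true points. □

### A.4 The threshold

**Proof of Theorem 3.1.** There are at most $(n+2)^{2s}$ decision trees with at most $s$ leaves, and the leaves of each form a family of capacity at most $ks$. By Lemma A.2, a learner which always returns a consistent tree with at most $s$ leaves attains $k$-risk $\varepsilon$ from

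$$O\Big(\frac{ks}\varepsilon\big(s\log n+\log\tfrac1\varepsilon\big)\Big)\tag{4}$$

examples. A consistent tree can be made reasonable without adding leaves: bypass every split with an empty side, and replace every subtree receiving only one class by a leaf.

(a) By Corollary 3.3, $w_k(f)<M$ on $\mathcal F_n$ for some polynomially bounded integer $M\ge n$. Then $r=O(\log n)$, so $k\ge2r\ln r$ for large $n$. Theorem 3.5 gives $\log\mathrm{dt}(f)=O(\log^6n)$.

Given $m$ examples consistent with a tree of $s\ge2$ leaves, the algorithm of [12] finds a consistent tree with $n^{O(\log s)}$ leaves in time $m\,n^{O(\log s)}$. Making this tree reasonable and applying (4) proves the second assertion.

(b) Return a smallest consistent tree. It is reasonable, hence a bi-theory, and (4) is polynomial.

(c) For large $n$, take $g_n$ from Theorem 3.6 with $q=\lfloor n^{1/(k+2)}\rfloor$. This sequence is $k$-justifiably learnable by Corollary 3.3, and $\log\mathrm{dt}(g_n)\ge q/(k+1)-1$. For constant $k$, this is $\Omega(n^{1/(k+2)})$. If $k=o(\log n/\log\log n)$, then $\log q/\log\log n\to\infty$, so the bound exceeds every power of $\log n$. □
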